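\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Mc}{\mathsf{M}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\tSig}{\widetilde{\Sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

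\title{The Sample Complexity of Private Subspace Estimation\\ Under a Weak Gap Has Three Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ unit vectors in $\R^d$ lie close to a $k$-dimensional subspace. How large must $n$ be for a differentially private algorithm to find such a subspace? Tsfadia (NeurIPS 2024) measured closeness by the ratio $\gamma=(\sum_{i>k}\sigma_i^2)^{1/2}/\sigma_k$ of singular values, and called an algorithm with error $\lambda\gamma$ a \emph{weak subspace estimator}. That work placed the sample complexity between $\tilde\Omega(\sqrt{kd}/\lambda)$ and $\tilde O(k+k^2\sqrt d/\lambda)$, and asked for the gap to be closed.

We close it. Up to polylogarithmic factors, the answer under $(\eps,\delta)$-differential privacy is
\[
\frac1\eps\Big(k+\frac{k\,d^{1/4}}{\sqrt\lambda}+\frac{\sqrt{kd}}{\lambda}\Big),
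\]
for every $\lambda\ge1$ and every $k$ up to a small constant fraction of $d$. Thus neither of the earlier bounds is tight: there is an intermediate regime governed by the fourth root of the dimension. Our estimator runs in polynomial time and makes no distributional assumption. Our lower bound chains fingerprinting arguments to show that a few directions which cannot be learned may prevent the learning of all the others.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} is expensive in high dimension. On worst-case data, finding a good $k$-dimensional subspace of $\R^d$ takes $\tilde\Omega(k\sqrt d)$ points \cite{DTTZ14}. At the other extreme, $\tilde O(k)$ points suffice if they are spread well over a $k$-dimensional subspace that contains them exactly \cite{SS21,AL22}. Data such as the gradients in model training fall between these two cases, and Tsfadia \cite{Tsf24} proposed a distribution-free way to interpolate between them. The bounds obtained there leave the following question open.

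\begin{question}\label{q:main}
How many points does private subspace estimation need, as a function of the distance of the dataset from a $k$-dimensional subspace?
\end{question}

\subsection{Weak Subspace Estimators}

A dataset is an $n\times d$ matrix $X$ whose rows $x_1,\dots,x_n$ lie on the unit sphere $\cS_d\subset\R^d$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. Throughout, $k\le n$ and $k<d$. The next two definitions are from \cite{DTTZ14} and \cite{Tsf24}, respectively.

\begin{definition}[$\alpha$-useful]
A rank-$k$ orthogonal projection $\tPi$ is \emph{$\alpha$-useful} for $X$ if $\norm{X\tPi}_F^2\ge\sum_{i\le k}\sigma_i^2-\alpha n$.
\end{definition}

\begin{definition}[Weak estimator]
Call $X$ \emph{$\gamma$-easy} if $\sigma_k^2\ge0.01n/k$ and $\sum_{i>k}\sigma_i^2\le\gamma^2\sigma_k^2$. A mechanism $\Mc$ is a \emph{$(k,\lambda,\beta,\gamma_{\max})$-weak subspace estimator} if, for every $\gamma\le\gamma_{\max}$ and every $\gamma$-easy $X\in(\cS_d)^n$, the output $\Mc(X,\gamma)$ is $\lambda\gamma$-useful for $X$ with probability at least $\beta$.
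\end{definition}

Accuracy is needed only on easy datasets. Privacy is needed on all datasets.

\subsection{Prior Works}

Singhal and Steinke \cite{SS21} used sample-and-aggregate \cite{NRS07} to learn the top subspace of a Gaussian with a large multiplicative eigenvalue gap. Tsfadia \cite{Tsf24} extended this approach to arbitrary datasets. For $\gamma_{\max}=\Theta(1/\lambda)$, that work gives a weak estimator with
\[
n=\tilde O_{\eps,\delta}\big(k+\min\{k^2\sqrt d,\,kd\}/\lambda\big),
\]
and it proves the lower bound $n=\tilde\Omega(\sqrt{kd}/\lambda)$ under $(1,\frac1{50nk})$-DP, using the padded fingerprinting codes of \cite{PTU24}. The remaining factor of $k^{1.5}$ is posed there as an open problem. We know of no published improvement of either bound.

\subsection{Our Results}

We answer Question~\ref{q:main} for weak estimators. Define
\[
n^*(k,d,\lambda)=k+\frac{k\,d^{1/4}}{\sqrt\lambda}+\frac{\sqrt{kd}}{\lambda}.
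\]

\subsubsection{Our Upper Bound}

\begin{theorem}[Weak estimator]\label{thm:upper}
There is a constant $C_0$ for which the following holds. Let $\lambda\ge1$, let $\eps,\delta\in(0,1]$, and put $L=\lceil C_0\ln\frac{2nd}{\eps\delta}\rceil$. If
\[
n\ge1000\,L^{13}\cdot n^*(k,d,\lambda)/\eps,
\]
then there is a $(k,\lambda,\beta=0.9,\gamma_{\max}=\min\{1,\lambda/L^3\})$-weak subspace estimator $\Mc$, running in polynomial time, such that $\Mc(\cdot,\gamma)$ is $(\eps,\delta)$-DP for all $\gamma\in[0,1]$.
\end{theorem}

\subsubsection{Our Lower Bound}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ for which the following holds. Let $k\le cd$, $\eps\in(0,1]$, $\gamma\in[0,1]$ and $\delta\le\frac{c\,\eps}{n\ln(nd/\eps)}$. Suppose that an $(\eps,\delta)$-DP mechanism outputs, on every $\gamma$-easy $X\in(\cS_d)^n$, a $\frac12$-useful projection with probability at least $0.1$. Then
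\[
n=\Omega\Big(\frac1\eps\Big(k+\frac{k\,d^{1/4}\sqrt\gamma}{\ln^2d}+\gamma\sqrt{kd}\Big)\Big).
\]
In particular, an $(\eps,\delta)$-DP $(k,\lambda,0.1,\gamma_{\max}=\Omega(1/\lambda))$-weak subspace estimator with $\lambda\ge1$ needs $n=\Omega\big(n^*(k,d,\lambda)/(\eps\ln^2d)\big)$.
\end{theorem}

Taking $\gamma=1/(\lambda L^3)$ in Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:upper} is optimal up to a power of $L$ for every $\lambda\ge1$.

\subsubsection{Implications}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\lambda\ge\sqrt d$ & $\sqrt d/k\le\lambda\le\sqrt d$ & $1\le\lambda\le\sqrt d/k$\\ \hline
Upper bound of \cite{Tsf24} & $k+k^2\sqrt d/\lambda$ & $k^2\sqrt d/\lambda$ & $k^2\sqrt d/\lambda$\\ \hline
Lower bound of \cite{Tsf24}, with $n\ge k$ & $k$ & $k+\sqrt{kd}/\lambda$ & $\sqrt{kd}/\lambda$\\ \hline
This work (upper and lower) & $k$ & $k\,d^{1/4}/\sqrt\lambda$ & $\sqrt{kd}/\lambda$\\ \hline
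\end{tabular}
\caption{Bounds on $n$ for $k\le\sqrt d$ and $\eps=1$, with logarithmic factors omitted.}
\label{tab}
\end{table}

Table~\ref{tab} shows the three regimes. It would be natural to guess that the answer is $k+\sqrt{kd}/\lambda$, the cost of $k$ separate averaging problems. This guess is off by a polynomial factor. For example, at $\lambda=\sqrt{d/k}$ the earlier bounds are $k$ and $k^{5/2}$, and the truth is $k^{5/4}$.

We also obtain the threshold at which an approximate subspace becomes as cheap as an exact one. For constant error, $\tilde O(k/\eps)$ points suffice if and only if $\gamma=\tilde O(1/\sqrt d)$, however large $k\le cd$ is. The earlier bounds located this threshold only between $1/(k\sqrt d)$ and $\sqrt{k/d}$.

\subsection{Other Related Work}

Recent work on private PCA adapts to other features of the input. Le, Nguyen, Ene and Nguyen \cite{LNEN26} adapt to coherence under row-level privacy. They need $\sigma_k^2-\sigma_{k+1}^2=\tilde\Omega(\sqrt d/\eps)$, and hence $n=\tilde\Omega(k\sqrt d/\eps)$. D'Orsi and Novikov \cite{dN25} obtain coherence bounds for a different neighboring relation. For i.i.d.\ data, optimal rates in several models are given in \cite{LKJO22,CXZ24,DS26}. These results do not determine the sample complexity of weak estimators.

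Our algorithm builds on the idea of sampling from a Gaussian whose covariance is secret but stable \cite{BGSUZ21,AKTVZ23,BHS23,KDH23}; see \cite{ZYE26} for the cost of drawing many such samples. Brown et al.\ \cite{BHH24} stabilize least squares by filtering leverages and residuals. On the negative side, Gaucher, Linder, Smith, Ullman and Zakynthinou \cite{GLSUZ26} prove a lower bound for mean estimation by turning an accurate private estimator into a sampler that is correlated with the unknown covariance. We exploit a related phenomenon, namely that the pattern of an estimator's errors is itself sensitive. Other sources are credited where we use them.

\subsection{Limitations and Future Directions}

The logarithmic factors in Theorem~\ref{thm:upper} are large, and we do not claim that our estimator is practical, as the one in \cite{Tsf24} is. For $\lambda<L^{3/2}$, our $\gamma_{\max}$ is below $1/\lambda$ by a polylogarithmic factor. We guarantee usefulness, as the definition asks, whereas the estimator of \cite{Tsf24} also approximates the optimal projection in Frobenius norm. Our lower bound assumes $k\le cd$, as does the earlier one, and it covers the earlier value $\delta=\frac1{50nk}$ once $k$ exceeds a large multiple of $\log(nd)$. We do not treat the strong estimators of \cite{Tsf24}.

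\subsection{Paper Organization}

Section~\ref{sec:tech} is an informal overview, and Section~\ref{sec:prelim} collects tools. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:upper} and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\section{Techniques}\label{sec:tech}

In this section the error and $\eps$ are constants, logarithms are ignored, and $m=n/k$. The goal is to explain the conditions $km^2\ge\gamma^2d$ and $m^4\ge\gamma^2d$.

\subsection{Upper Bound}

\paragraph{A stable matrix.} We construct, but never publish, a positive definite $d\times d$ matrix $\Gamma$ with three properties. It is close to a constant multiple of the identity on the complement of the top-$k$ subspace. Its trace on that subspace is about $\gamma^2$. And deleting a row changes it by only $1/m$ in relative Frobenius norm.

We start from $\Gamma_0=I$ and iterate $\Gamma_t=F_t\Gamma_{t-1}F_t+4^{-t}I$, where $F_t$ is a weighted ridge-regression step that shrinks the directions in which the data are large. Stability needs weights under which \emph{every} row has little influence on this step. Such weights are not easy to find privately, since lowering some weights can raise the influence of other rows. We find them by solving a sequence of convex programs on small Gaussian sketches of $\Gamma_{t-1}$. Each program halves the $\ell_1$ distance to a good vector of inverse weights.

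\paragraph{Releasing the subspace.} Let $U$ be an orthonormal basis of the bottom-$k$ eigenspace of $\Gamma$, and let $\Sigma=U^T\Gamma U$. Adding noise with covariance $\Sigma/m^2$ to the rows of $U$ would hide the movement of $U$. This noise has squared norm $\gamma^2d/m^2$, to be compared with $k$, which explains the first condition. However, so many samples would reveal $\Sigma$, and we can afford only $q\approx m^2$ of them. So we draw $q$ samples and use their empirical covariance plus $(\tr\Sigma/q)I$, which dominates $\Sigma$ up to a constant. The isotropic part adds a squared error of $\gamma^2d/m^4$ in each direction. This explains the second condition.

\subsection{Lower Bound}

The hard instances of \cite{Tsf24} spread their residual evenly over $k$ directions. If all of the residual is spent on $j\ll k$ directions, then these cannot be learned unless $jm^2\ge\gamma^2d$. By itself this is harmless, because an estimator may give up $j$ directions. We take this option away.

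We split a random $k$-dimensional subspace into polylogarithmically many blocks, whose dimensions grow slowly starting from $j$. Each block has its own group of Gaussian rows. The variance of a group decays geometrically with the distance from its block, until it reaches a floor that also applies outside the subspace. Small groups have high floors, so the first block is hard to learn. Moreover, every row has comparable variances on any two consecutive blocks. If $m\ll\sqrt j$, a private output must therefore overlap consecutive blocks almost equally, and the failure on the first block spreads to all of them. Taking $j=\gamma\sqrt d$ gives $m^4\ge\gamma^2d$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $[A,B]$ for horizontal concatenation. Data points are column vectors in formulas. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Inside the proofs they do not depend on $C_0$ or $c$, which are chosen last.

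\subsection{Concentration Bounds}

\begin{fact}[See \cite{LM00,Ver12,Ver18,Tro12}]\label{fact:conc}
Let $Z$ be an $r\times q$ matrix of independent standard Gaussians, and let $A$ be a fixed matrix with $r$ columns.
\begin{enumerate}
\item $\Pr[|\chi_q^2-q|>\eta q]\le2e^{-q\eta^2/8}$ for $0<\eta\le1$, and $\Pr[\chi_q^2>4q]\le e^{-q/2}$. Also, $\Pr[\norm{AZ}_F^2<q\norm A_F^2/2]\le e^{-q/16}$.
\item For $t\ge0$, each of the bounds $\sigma_r(Z)\ge\sqrt q-\sqrt r-t$ (when $r\le q$) and $\norm{AZ}\le\norm A_F+(\sqrt q+t)\norm A$ fails with probability at most $e^{-t^2/2}$.
\item Let $y_1,\dots,y_N\in\R^r$ be i.i.d.\ with sub-Gaussian norm $O(1)$. If $N/r$ exceeds a large constant, then $\norm{\frac1N\sum_iy_iy_i^T-\E y_1y_1^T}\le0.1$ except with probability $2e^{-\Omega(N)}$.
\item Let $S$ be a sum of independent $k\times k$ matrices, each between $0$ and $I$, with $\E S\succeq\mu I$. Then $S\succeq\frac\mu2I$ except with probability $ke^{-\mu/8}$.
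\end{enumerate}
\end{fact}

The next proposition is in the spirit of randomized range finding \cite{HMT11}.

\begin{proposition}\label{prop:cover}
Let $H$ have $q$ independent $\cN(0,\Sigma)$ columns, and let $\tSig=\frac1qHH^T+\frac1{q^2}\norm H_F^2I$. Then $\Sigma\preceq O(1)\cdot\tSig$ except with probability $3e^{-q/32}$.
\end{proposition}
\begin{proof}
Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $16\tr\Sigma/q$. Its rank is at most $q/16$. By Fact~\ref{fact:conc}, with the stated probability we have $\norm{H^TPv}\ge\frac12\sqrt q\norm{\Sigma^{1/2}Pv}$ for all $v$, $\norm{(I-P)H}\le9\sqrt{\tr\Sigma}$, and $\norm H_F^2\ge q\tr\Sigma/2$. The first two bounds give
\[
\norm{\Sigma^{1/2}v}\le\tfrac2{\sqrt q}\norm{H^TPv}+4\sqrt{\tr\Sigma/q}\,\norm v\le\tfrac2{\sqrt q}\norm{H^Tv}+22\sqrt{\tr\Sigma/q}\,\norm v .
\]
Now square this and use the third bound.
\end{proof}

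\subsection{Positive Definite Matrices}

For $\Gamma,\Gamma'\succ0$, let $\dist(\Gamma,\Gamma')=\norm{\ln(\Gamma^{-1/2}\Gamma'\Gamma^{-1/2})}_F$. This is the minimal length of a smooth path from $\Gamma$ to $\Gamma'$, where the \emph{speed} of a path $\Gamma_s$ is $\norm{\Gamma_s^{-1/2}\dot\Gamma_s\Gamma_s^{-1/2}}_F$ \cite[Section 6.1]{Bha07}. If the distance is $\kappa$, then $e^{-\kappa}\Gamma\preceq\Gamma'\preceq e^\kappa\Gamma$. The first item below is familiar from Kalman filtering \cite{Bou93}.

\begin{proposition}\label{prop:dist}
For $\nu>0$ and matrices of compatible sizes:
\begin{enumerate}
\item $\dist(F\Gamma F^T+\nu^2I,\;F\Gamma'F^T+\nu^2I)\le\dist(\Gamma,\Gamma')$.
\item $\dist(KK^T+\nu^2I,\;K'K'^T+\nu^2I)\le2\norm{K-K'}_F/\nu$.
\end{enumerate}
\end{proposition}
\begin{proof}
The matrix $(F\Gamma_sF^T+\nu^2I)^{-1/2}F\Gamma_s^{1/2}$ has norm at most $1$, so the map in item 1 does not increase speeds. For item 2, take $K_s=K+s(K'-K)$ and $\Gamma_s=K_sK_s^T+\nu^2I$. The bounds $\norm{\Gamma_s^{-1/2}K_s}\le1$ and $\norm{\Gamma_s^{-1/2}}\le1/\nu$ show that the speed is at most $2\norm{K-K'}_F/\nu$.
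\end{proof}

\begin{proposition}\label{prop:transport}
Let $\Gamma\succ0$ have eigenvalues $\mu_1\le\dots\le\mu_d$ with $\mu_k\le0.2$ and $\mu_{k+1}\ge0.8$, and let $\dist(\Gamma,\Gamma')\le\kappa\le0.01$. Let $U\in\R^{d\times k}$ be an orthonormal basis of the bottom-$k$ eigenspace of $\Gamma$, and let $\Sigma=U^T\Gamma U$. Then the bottom-$k$ eigenspace of $\Gamma'$ has an orthonormal basis $U'$ with
\[
\dist(\Sigma,U'^T\Gamma'U')\le\kappa\qquad\text{and}\qquad\norm{(U'-U)\Sigma^{-1/2}}_F\le3\kappa .
\]
\end{proposition}
\begin{proof}
Join $\Gamma$ to $\Gamma'$ by a smooth path $\Gamma_s$, $s\in[0,1]$, of speed at most $\kappa$. Along it, $\mu_k\le1/4$ and $\mu_{k+1}\ge3/4$, so the projection $P_s$ onto the bottom-$k$ eigenspace is smooth. We use Kato's parallel transport \cite{Kat66}: the solution of $\dot U_s=\dot P_sU_s$, $U_0=U$, is an orthonormal basis of the range of $P_s$, and $P_s\dot U_s=0$. Put $U'=U_1$ and $\Sigma_s=U_s^T\Gamma_sU_s$.

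Then $\dot\Sigma_s=U_s^T\dot\Gamma_sU_s$. Since $\norm{\Sigma_s^{-1/2}U_s^T\Gamma_s^{1/2}}=1$, the path $\Sigma_s$ has speed at most $\kappa$. Next, in an eigenbasis of $\Gamma_s$ we have $(\dot P_s)_{ji}=(\dot\Gamma_s)_{ji}/(\mu_i-\mu_j)$ for $i\le k<j$. Therefore
\[
\norm{\dot U_s\Sigma_s^{-1/2}}_F^2=\sum_{i\le k<j}\frac{(\dot\Gamma_s)_{ji}^2}{\mu_i\mu_j}\cdot\frac{\mu_j}{(\mu_j-\mu_i)^2}\le3\kappa^2 .
\]
Integrate over $s$, using $\norm{\Sigma_s^{1/2}\Sigma^{-1/2}}\le e^{\kappa/2}$.
\end{proof}

\subsection{Differential Privacy}

Distributions $\cP,\cQ$ are \emph{$(\eps,\delta)$-close} if $\cP(A)\le e^\eps\cQ(A)+\delta$ and $\cQ(A)\le e^\eps\cP(A)+\delta$ for all events $A$. A mechanism is \emph{$(\eps,\delta)$-DP} if its output distributions on any two datasets that differ in one row are $(\eps,\delta)$-close. We write $D_a$ for the R\'enyi divergence of order $a>1$.

\begin{fact}[\cite{BS16,Mir17}]\label{fact:renyi}
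Uniform bounds on $D_a$ add up under adaptive composition. If $D_a(\cP\|\cQ)$ and $D_a(\cQ\|\cP)$ are at most $b$, then $\cP,\cQ$ are $(b+\frac{\ln(1/\delta)}{a-1},\delta)$-close for every $\delta\in(0,1)$. Also, $D_a(\cN(u,\Sigma)\|\cN(u',\Sigma))=\frac a2\norm{\Sigma^{-1/2}(u-u')}^2$.
\end{fact}

\begin{proposition}\label{prop:renyi}
If $a\ge2$ and $\dist(\Gamma,\Gamma')\le\kappa\le\frac1{4a}$, then $D_a(\cN(0,\Gamma)\|\cN(0,\Gamma'))\le a\kappa^2$.
\end{proposition}
\begin{proof}
Diagonalize both matrices by one congruence. A coordinate with variance ratio $e^s$ contributes $-\frac s2-\frac{\ln(1-u)}{2(a-1)}$, where $u=(a-1)(e^s-1)$. Since $|u|\le1/2$, we have $-\ln(1-u)\le u+u^2$, so the contribution is at most $as^2$. The values $s^2$ sum to at most $\kappa^2$.
\end{proof}

\begin{fact}[Stable histograms \cite{BNS16}]\label{fact:hist}
Over any domain, there is an $(\eps,\delta)$-DP algorithm on $b$ elements that returns $y$ with probability at least $0.99$ whenever all its inputs equal $y$, provided that $b$ is at least a large constant times $\ln(2/\delta)/\eps$.
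\end{fact}

\section{Upper Bound}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. Let $\alpha=\lambda\gamma$. If $\alpha\ge1$ or $\gamma>\gamma_{\max}$, the estimator outputs a fixed projection. The simple case $\gamma<(nd)^{-7}$ is handled in Section~\ref{sec:tiny}. Until then we assume
\begin{equation}\label{eq:range}
\alpha<1,\qquad\gamma\ge(nd)^{-7},\qquad\gamma^2\le\alpha/L^3 .
\end{equation}
We use the parameters
\[
\tau=\frac n{1000k},\qquad\eta=L^{-4},\qquad p=L^{10},\qquad q=\Big\lceil\frac{\eps^2\tau^2}{L^{10}}\Big\rceil,\qquad\nu_t=2^{-t},\qquad\theta_t=L\nu_t .
\]
Let $T$ be the integer with $\frac{L^2\gamma^2}{\alpha k}\le\nu_T^2<\frac{4L^2\gamma^2}{\alpha k}$. By \eqref{eq:range}, we have $1\le T\le L$, $\nu_T^2\le4/L$ and $\theta_T\ge(nd)^{-8}$. The assumption on $n$ gives
\begin{equation}\label{eq:q}
\tau\ge L^{13}/\eps\qquad\text{and}\qquad q\ge L^{16}\max\Big\{1,\frac{\sqrt d}\lambda,\frac d{k\lambda^2}\Big\}.
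\end{equation}

\subsection{Base Algorithms}

Row $i$ will have weight $1/\rho_i$. We call $\rho_i$ its \emph{resistance}, by analogy with the reweighting of electrical flows in \cite{CKMST11}. For $\rho\in(0,\infty)^n$ and a matrix $K$ with $d$ rows, define
\begin{gather*}
F_\rho=\Big(I+\frac1\tau\sum_i\frac{x_ix_i^T}{\rho_i}\Big)^{-1},\qquad
\ell_i(\rho)=\frac{\norm{K^TF_\rho x_i}^2}{\rho_i^2},\\
V_K(\rho)=\min_B\Big\{\sum_i\frac{\norm{B^Tx_i}^2}{\rho_i}+\tau\norm{B-K}_F^2\Big\}.
\end{gather*}
The minimizer is $B=F_\rho K$. The expression in braces is jointly convex in $(B,\rho)$, so $V_K$ is convex, and $\partial V_K/\partial\rho_i=-\ell_i(\rho)$. Both $V_K$ and the \emph{loads} $\ell_i$ depend on $K$ only through $KK^T$.

Given $\theta>0$ and an integer $r\ge1$, let
\begin{gather*}
\varphi(z)=\frac{\ln(1+n^2z)}L,\qquad\Psi_r(z)=\theta^2\int_0^z(2r+\varphi(y))^2\,dy,\\
\mathrm{inc}_r(a,s)=\arg\min_{z\ge0}\Big\{\frac{s^2}{a+z}+\Psi_r(z)\Big\}.
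\end{gather*}
Thus $\mathrm{inc}_r(a,s)=0$ for $0\le s\le2r\theta a$, and for larger $s$ it solves $s=\theta(a+z)(2r+\varphi(z))$. It follows that
\begin{equation}\label{eq:lip}
s\mapsto\theta\,\varphi(\mathrm{inc}_r(a,s))\text{ is $1$-Lipschitz for every }a\ge1 .
\end{equation}
The algorithms keep resistances as a function $\rho\colon\cS_d\to[1,\infty)$, and we write $\rho_i=\rho(x_i)$.

\begin{algo}[$\mathsf{Reweight}$]\label{alg:reweight}
\emph{Input:} a dataset $X$, a matrix $\Gamma\succ0$ and a threshold $\theta$.

\noindent\emph{Operation:} Set $\rho\equiv1$, perform the following for $r=1,\dots,L$, and return $\rho$.
\begin{enumerate}
\item Sample $G\in\R^{d\times p}$ with independent $\cN(0,\Gamma/p)$ columns.
\item Let $(\widehat B,\hat z)$ minimize, over $B\in\R^{d\times p}$ and $z\ge0$,
\begin{equation}\label{eq:program}
\sum_i\Big(\frac{\norm{B^Tx_i}^2}{\rho_i+z_i}+\Psi_r(z_i)\Big)+\tau\norm{B-G}_F^2 .
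\end{equation}
Compute deterministically some $B'$ with $\norm{B'-\widehat B}_F\le\theta/\tau$.
\item Obtain $\widetilde B$ by adding independent $\cN(0,\frac{\eta^2\theta^2}{16p})$ noise to the entries of $B'$.
\item Replace $\rho$ by the function $x\mapsto\rho(x)+\mathrm{inc}_r(\rho(x),\norm{\widetilde B^Tx})$.
\end{enumerate}
\end{algo}

\begin{algo}[$\mathsf{WeakEst}$]\label{alg:main}
\emph{Input:} a dataset $X$.

\noindent\emph{Operation:}
\begin{enumerate}
\item Set $\Gamma_0=I$. For $t=1,\dots,T$, let $\rho^{(t)}=\mathsf{Reweight}(X,\Gamma_{t-1},\theta_t)$, let $F_t=F_{\rho^{(t)}}$, and let
\[
\Gamma_t=F_t\Gamma_{t-1}F_t+\nu_t^2I .
\]
\item Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $\Gamma_T$. Obtain $\tilde\mu_k,\tilde\mu_{k+1}$ by adding independent $\cN(0,L^{-2})$ noise to $\mu_k,\mu_{k+1}$. Unless $\tilde\mu_k\le0.1$ and $\tilde\mu_{k+1}\ge0.9$, output a fixed projection and stop.
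\item Let $U$ be a uniformly random orthonormal basis of the bottom-$k$ eigenspace of $\Gamma_T$, and let $\Sigma=U^T\Gamma_TU$. Sample $H\in\R^{k\times q}$ with independent $\cN(0,\Sigma)$ columns, and let $\tSig=\frac1qHH^T+\frac1{q^2}\norm H_F^2I$.
\item Let $Y=U+q^{-1/2}Z\tSig^{1/2}$, where $Z$ is a $d\times k$ standard Gaussian matrix. Output the projection $\tPi$ onto the column space of $Y$, which has dimension $k$ almost surely.
\end{enumerate}
\end{algo}

Step 2 follows the propose-test-release paradigm \cite{DL09}. Since $\norm{F_t}\le1$, we always have $\Gamma_t\preceq\frac43I$.

\subsubsection{Running Time}

We count operations on real numbers, and treat Gaussian sampling, eigendecomposition and the scalar equation defining $\mathrm{inc}_r$ as exact. Minimizing \eqref{eq:program} over $z$ leaves a $2\tau$-strongly convex and $2(n+\tau)$-smooth function of $B$. Gradient descent therefore finds $B'$ in $\tilde O(k)$ iterations. There are at most $L^2$ such programs, and the other steps are linear algebra on matrices of polynomial size.

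\subsubsection{Key Property}

Consider a call to $\mathsf{Reweight}$ with $\Gamma=KK^T$. In round $r$, let $z^\circ$ minimize $V_K(\rho+z)+\sum_i\Psi_r(z_i)$ over $z\ge0$, and let $\rho^\circ=\rho+z^\circ$. This is the update that we would make without privacy, and it is determined before $G$ is drawn. Note that $\hat z$ solves the same problem with $V_G$ in place of $V_K$. We call the round \emph{successful} if, for every $i$,
\begin{enumerate}
\item[(S1)] $\norm{G^Tv}^2\in(1\pm\eta)\,v^T\Gamma v$ for $v=x_i$ and for $v=F_{\rho^\circ}x_i$, and
\item[(S2)] $\norm{(\widetilde B-\widehat B)^Tx_i}\le\eta\theta$.
\end{enumerate}
By Fact~\ref{fact:conc}(1) and $1/\tau\le\eta/2$, each round fails with probability at most $5ne^{-L^2/8}$, whatever the dataset and the history are. The next lemma makes no easiness assumption.

\begin{lemma}\label{lem:reweight}
Let $X\in(\cS_d)^n$, $\Gamma=KK^T\preceq2I$ and $\theta\ge(nd)^{-8}$. Let $z^*$ minimize $V_K(\mathbf1+z)+\theta^2\norm z_1$ over $z\ge0$. If all rounds of $\mathsf{Reweight}(X,\Gamma,\theta)$ are successful, then:
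\begin{enumerate}
\item In every round, $\norm{\widehat B^Tx_i}/(\rho_i+\hat z_i)\le3L\theta$ for all $i$.
\item The output satisfies $\ell_i(\rho)\le(6L\theta)^2$ for all $i$.
\item The output has $\rho_i>2$ for at most $26\norm{z^*}_1$ indices $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\rho\ge\mathbf1$, taking $B=K$ gives $V_K(\rho)\le2n$. Likewise $V_G(\rho)\le4n$ by (S1). Since $\Psi_r(z)\ge4\theta^2z$, comparison with $z=0$ shows that $\norm{z^\circ}_1$ and $\norm{\hat z}_1$ are at most $n/\theta^2$. Hence $\varphi(z_i^\circ),\varphi(\hat z_i)\le1$. The optimality condition for $\hat z_i$ now gives item 1, and the one for $z_i^\circ$ gives
\begin{equation}\label{eq:kkt}
\ell_i(\rho^\circ)\le(2r+1)^2\theta^2\text{ for all }i,\qquad\ell_i(\rho^\circ)\ge4r^2\theta^2\text{ whenever }z_i^\circ>0 .
\end{equation}

We track a \emph{reference vector} $\rho^*\ge\mathbf1$. Before round 1 it is $\mathbf1+z^*$, and after round $r$ it is the vector $\rho^\circ$ of that round. By the optimality of $z^*$ and by \eqref{eq:kkt}, all loads of the reference vector before round $r$ are at most $(2r-1)^2\theta^2$. Let $e_r$ be the value of $\norm{\rho-\rho^*}_1$ after $r$ rounds. Then $e_0=\norm{z^*}_1\le2n/\theta^2$. We show in three steps that
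\begin{equation}\label{eq:halve}
e_r\le\tfrac12(e_{r-1}+1/n).
\end{equation}

\emph{The ideal update is small.} Let $\rho,\rho^*$ be the vectors before round $r$, and put $g_i=\ell_i(\rho^\circ)-\ell_i(\rho^*)$. Convexity of $V_K$ gives $\langle g,\rho^\circ-\rho^*\rangle\le0$, that is, $\langle g,z^\circ\rangle\le\langle g,\rho^*-\rho\rangle$. By \eqref{eq:kkt}, the left side is at least $(4r-1)\theta^2\norm{z^\circ}_1$ and the right side is at most $(2r+1)^2\theta^2e_{r-1}$. Hence $\norm{z^\circ}_1\le3re_{r-1}$.

\emph{The sketch changes it little.} Let $\Delta=\norm{\hat z-z^\circ}_1$. Add the first-order optimality inequalities for $\hat z$ and $z^\circ$, and use the monotonicity of $\nabla V_G$. Together with (S1), this gives
\[
\sum_i\big(\Psi_r'(\hat z_i)-\Psi_r'(z_i^\circ)\big)(\hat z_i-z_i^\circ)\le\big\langle\nabla V_K(\rho^\circ)-\nabla V_G(\rho^\circ),\,\hat z-z^\circ\big\rangle\le\eta(2r+1)^2\theta^2\Delta .
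\]
We have $\Psi_r''(z)\ge\frac{4r\theta^2}{L(n^{-2}+z)}$. So by Cauchy--Schwarz the left side is at least
\[
\frac{4r\theta^2}L\sum_i\frac{(\hat z_i-z_i^\circ)^2}{n^{-2}+z_i^\circ+|\hat z_i-z_i^\circ|}\ge\frac{4r\theta^2}L\cdot\frac{\Delta^2}{1/n+\norm{z^\circ}_1+\Delta}.
\]
As $r\le L$ and $\eta=L^{-4}$, we get $\Delta\le4L^{-2}(1/n+\norm{z^\circ}_1)$.

\emph{The noise changes it little.} The actual increment is $\tilde z_i=\mathrm{inc}_r(\rho_i,\norm{\widetilde B^Tx_i})$, whereas $\hat z_i=\mathrm{inc}_r(\rho_i,\norm{\widehat B^Tx_i})$. By (S2) and \eqref{eq:lip}, $|\varphi(\tilde z_i)-\varphi(\hat z_i)|\le\eta$, so $|\tilde z_i-\hat z_i|\le2\eta L(n^{-2}+\hat z_i)$. Altogether,
\[
e_r=\norm{\tilde z-z^\circ}_1\le5L^{-2}(1/n+3re_{r-1}),
\]
which implies \eqref{eq:halve}.

Consequently $e_r\le2^{-r}e_0+1/n$, and $e_L\le1/2$. The output satisfies
\[
\norm{\rho-\mathbf1}_1\le\sum_{r=1}^L(3re_{r-1}+e_r)\le13e_0+4L^2/n\le13e_0+\tfrac12 .
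\]
The number of indices with $\rho_i>2$ is an integer bounded by this quantity, which proves item 3. For item 2, the final $\rho$ and $\rho^*$ satisfy
\[
(F_\rho-F_{\rho^*})K=\frac1\tau\sum_i\frac{\rho_i-\rho_i^*}{\rho_i}\,F_\rho x_i\,\frac{x_i^TF_{\rho^*}K}{\rho_i^*},
\]
and this matrix has norm at most $(2L+1)\theta e_L/\tau$. Thus $\sqrt{\ell_i(\rho)}\le(2L+1)\theta(\rho_i^*/\rho_i+e_L/\tau)\le6L\theta$.
\end{proof}

\subsection{Privacy}

\begin{lemma}\label{lem:privacy}
$\mathsf{WeakEst}$ is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Fix any $X\in(\cS_d)^n$ and let $X^-$ be $X$ without row $i$. Run the algorithm on $X^-$ with the same parameters, and mark the quantities of that run by a superscript minus. It suffices to show that the two outputs are $(\eps/2,O(e^{-L}))$-close, because two neighboring datasets have the same $X^-$ for some $i$.

\emph{Transcripts.} Generate $U$ as $U_0O$, where $U_0$ is a basis determined by the earlier steps and $O$ is a Haar-random $k\times k$ orthogonal matrix. Likewise, $U^-=U_0^-O$. The rule for choosing $U_0^-$ does not affect the distribution of the output, and we specify it below. The \emph{transcript} of a run lists, in order, all matrices $G$ and $\widetilde B$, the pair $(\tilde\mu_k,\tilde\mu_{k+1})$, and, if the test passes, $O$, $H$ and $Y$. It determines the functions $\rho^{(t)}$ and the output. Let $\cP$ and $\cQ$ be its distributions on $X$ and $X^-$.

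Let $a=L^2/\eps$. Given a prefix of a transcript, say that the next item has \emph{cost} at most $b$ if its conditional distributions in the two runs have $D_a\le ab$ in both directions. We bound the costs along a transcript of the run on $X$ in which all rounds are successful, both noises in Step 2 are at most $0.1$ in absolute value, and the conclusion of Proposition~\ref{prop:cover} holds if Step 3 is reached. Such transcripts have $\cP$-probability at least $1-e^{-L}$.

\emph{Stability of $\Gamma_t$.} Given the transcript, both runs use the same functions $\rho^{(t)}$. Hence $F_t^--F_t=F_t^-x_ix_i^TF_t/(\tau\rho_i^{(t)})$, and Lemma~\ref{lem:reweight}(2) gives $\norm{(F_t^--F_t)\Gamma_{t-1}^{1/2}}_F\le6L\theta_t/\tau$. Compare $\Gamma_t$ and $\Gamma_t^-$ with the intermediate matrix $F_t^-\Gamma_{t-1}F_t^-+\nu_t^2I$. The two items of Proposition~\ref{prop:dist} yield
\[
\dist(\Gamma_t,\Gamma_t^-)\le12L^2/\tau+\dist(\Gamma_{t-1},\Gamma_{t-1}^-).
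\]
So all these distances are at most $\kappa:=12L^3/\tau$, and $\kappa\le\frac1{4a}$ by \eqref{eq:q}.

\emph{Costs.}
\begin{itemize}
\item Each $G$ costs at most $p\kappa^2$, by Proposition~\ref{prop:renyi}.
\item After minimizing \eqref{eq:program} over $z$, the term of row $i$ has gradient of norm at most $6L\theta$ at $\widehat B$, by Lemma~\ref{lem:reweight}(1). By $2\tau$-strong convexity, deleting it moves $\widehat B$ by at most $3L\theta/\tau$, and $B'$ by at most $5L\theta/\tau$, in Frobenius norm. So each $\widetilde B$ costs $O(L^{20}/\tau^2)$.
\item Each eigenvalue of $\Gamma_T$ moves by $O(\kappa)$, so the test costs $O(L^2\kappa^2)$.
\item If the test passes, then Proposition~\ref{prop:transport} applies to $\Gamma_T$, $\Gamma_T^-$ and $U_0$. Whenever it applies, we let $U_0^-$ be the basis that it provides. Its two bounds are unchanged when both bases are multiplied by $O$. Thus $O$ costs nothing, $H$ costs at most $q\kappa^2$, and $Y$ costs $\frac q2\norm{(U-U^-)\tSig^{-1/2}}_F^2=O(q\kappa^2)$.
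\end{itemize}
These budgets sum to $O(L^{22}/\tau^2+q\kappa^2)=O(\eps^2/L^4)$.

\emph{Composition.} Call a prefix \emph{safe} if its next item is within the budget above. Let $\cQ'$ draw each item as $\cQ$ does after a safe prefix, and as $\cP$ does otherwise. By Fact~\ref{fact:renyi}, $\cP$ and $\cQ'$ have $D_a=O(\eps/L^2)$ in both directions, so they are $(\eps/2,e^{-L})$-close. An unsafe prefix occurs with probability at most $e^{-L}$ under $\cP$, and therefore with probability at most $3e^{-L}$ under $\cQ'$. Since $\cQ'$ and $\cQ$ agree until the first unsafe prefix, their total variation distance is at most $3e^{-L}$.
\end{proof}

\subsection{Utility}

Now let $X$ be $\gamma$-easy, and let $\Pi$ project onto its top-$k$ row space. Since $\sigma_k^2\le n/k$,
\begin{equation}\label{eq:easy}
\sigma_k^2\ge10\tau,\qquad\norm{X(I-\Pi)}_F^2\le1000\gamma^2\tau .
\end{equation}
Write $\Gamma_t=K_tK_t^T$, where $K_0=I$ and $K_t=[F_tK_{t-1},\nu_tI]$. Let $b_t$ be the number of rows with $\rho_i^{(t)}>2$.

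We compare $K_t$ with an idealized sequence. Define $F_t^0$ like $F_t$, with the same resistances but with $\Pi x_i$ in place of $x_i$. It commutes with $\Pi$ and is the identity on $\ker\Pi$. Obtain $\bar F_t$ from it by lowering to $1/4$ those eigenvalues on the range of $\Pi$ that exceed $1/4$. Let $N_0=I$ and $N_t=[\bar F_tN_{t-1},\nu_tI]$. By induction, $N_tN_t^T$ commutes with $\Pi$, equals $\sum_{s=0}^t\nu_s^2\in[1,\frac43]$ times the identity on $\ker\Pi$, and has norm at most $\frac43\nu_t^2$ on the range of $\Pi$. In particular, $\norm{N_t}\le2$ and $\norm{\Pi N_t}\le2\nu_t$.

\begin{claim}\label{clm:ideal}
If all rounds are successful, then $\norm{K_T-N_T}_F=O(L\gamma)$ and $b_T=O(\alpha n/L^2)$.
\end{claim}
\begin{proof}
Let $s_t=\norm{K_t-N_t}_F$. We first bound $b_t$. Let $z^*$ be as in Lemma~\ref{lem:reweight} for the $t$-th call, let $\rho^*=\mathbf1+z^*$, and let $K'=K_{t-1}-\Pi N_{t-1}$. If $z_i^*>0$, then optimality gives $\norm{K_{t-1}^TF_{\rho^*}x_i}=\theta_t\rho_i^*$. As $\norm{\Pi N_{t-1}}\le4\nu_t\le\theta_t/2$, such a row has $\norm{K'^TF_{\rho^*}x_i}\ge\theta_t\rho_i^*/2$. Therefore
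\[
\frac{\theta_t^2}4\norm{z^*}_1\le\sum_i\frac{\norm{K'^TF_{\rho^*}x_i}^2}{\rho_i^*}\le V_{K'}(\rho^*)\le4000\gamma^2\tau+\tau s_{t-1}^2,
\]
where the last step takes $B=(I-\Pi)N_{t-1}$ and uses \eqref{eq:easy}. By Lemma~\ref{lem:reweight}(3),
\begin{equation}\label{eq:bt}
b_t=O\Big(\frac{\tau(\gamma^2+s_{t-1}^2)}{L^2\nu_t^2}\Big).
\end{equation}

Next we bound $s_t$. Let $A$ have rows $x_i^T/(\tau\rho_i^{(t)})^{1/2}$, and put $A_0=A\Pi$ and $A_1=A-A_0$. Then $F_t^0-F_t=F_t(A^TA_1+A_1^TA_0)F_t^0$. Both $\norm{F_tA^T}$ and $\norm{A_0F_t^0}$ are at most $1/2$, so $\norm{F_t-F_t^0}_F\le\norm{A_1}_F\le32\gamma$.

On the range of $\Pi$ we have $A_0^TA_0\succeq\frac1{2\tau}(10\tau I-Q)$, where $Q$ is the sum of $\Pi x_ix_i^T\Pi$ over the rows with $\rho_i^{(t)}>2$. Since $\tr Q\le b_t$, at most $b_t/(4\tau)$ eigenvalues of $Q$ exceed $4\tau$. So at most this many eigenvalues of $F_t^0$ were lowered, and $\norm{F_t^0-\bar F_t}_F\le\sqrt{b_t/\tau}$. Also, $F_t^0-\bar F_t$ vanishes on $\ker\Pi$. Hence, by \eqref{eq:bt},
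\[
s_t\le s_{t-1}+32\gamma\norm{N_{t-1}}+\sqrt{b_t/\tau}\,\norm{\Pi N_{t-1}}\le(1+O(1/L))s_{t-1}+O(\gamma).
\]
As $s_0=0$ and $T\le L$, every $s_t$ is $O(L\gamma)$. Then \eqref{eq:bt} gives $b_T=O(\tau\gamma^2/\nu_T^2)=O(\alpha n/L^2)$.
\end{proof}

\begin{lemma}\label{lem:utility}
On a $\gamma$-easy dataset, the output of $\mathsf{WeakEst}$ is $\alpha$-useful with probability at least $0.9$.
\end{lemma}
\begin{proof}
With probability at least $0.99$ all rounds are successful. Fix such an outcome of Step 1. By Claim~\ref{clm:ideal} and \eqref{eq:range}, $\norm{\Gamma_T-N_TN_T^T}=O(L\gamma)=O(L^{-1/2})$. So $\mu_k\le0.05$ and $\mu_{k+1}\ge0.95$, and the test passes with probability at least $0.99$. Assume that it does. The Davis--Kahan theorem gives $\norm{UU^T-\Pi}=O(L\gamma)$, so $\norm{X(I-UU^T)}_F^2=O(nL^2\gamma^2)=O(\alpha n/L)$. Since $U$ spans the bottom eigenspace,
\[
\tr\Sigma\le\tr(\Pi\Gamma_T)=\norm{\Pi K_T}_F^2=O(k\nu_T^2+L^2\gamma^2)=O(k\nu_T^2).
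\]
For a row with $\rho_i^{(T)}\le2$, Lemma~\ref{lem:reweight}(2) gives $x_i^TU\Sigma U^Tx_i\le x_i^T\Gamma_Tx_i=O(L^4\nu_T^2)$. Also, $\E_H\tSig=\Sigma+\frac{\tr\Sigma}qI$. Taking expectations over $H$ and $Z$, such a row satisfies
\[
\E\norm{(I-\tPi)x_i}^2\le\E\norm{x_i-YU^Tx_i}^2\le\norm{(I-UU^T)x_i}^2+O\Big(\frac{d\nu_T^2}q\Big(L^4+\frac kq\Big)\Big).
\]
We have $\nu_T^2\le4L^2\alpha/(k\lambda^2)$, so by \eqref{eq:q} the last term is
\[
\alpha\cdot O\Big(\frac{L^6d}{k\lambda^2q}+\frac{L^2d}{\lambda^2q^2}\Big)=O(\alpha/L).
\]
Each of the other $b_T$ rows contributes at most $1$. Thus $\E\norm{X(I-\tPi)}_F^2=O(\alpha n/L)$. By Markov's inequality, $\norm{X\tPi}_F^2\ge n-\alpha n$ with probability at least $0.99$.
\end{proof}

\subsection{Very Small Gaps}\label{sec:tiny}

It remains to treat $\gamma<(nd)^{-7}$. Here a crude form of the sample-and-aggregate estimators of \cite{SS21,Tsf24} is enough. Assign the rows independently and uniformly to $\lceil L/\eps\rceil$ parts $X_j$, and compute a top-$k$ projection $\Pi_j$ of each part. Round the entries of all $\Pi_j$ to one randomly shifted grid of width $w=200d^2\gamma\sqrt n$ (without rounding if $\gamma=0$). Apply Fact~\ref{fact:hist} to the rounded matrices, and output a rank-$k$ projection nearest to the result in Frobenius norm, or a fixed one if there is no result. A row affects only one part, so this is $(\eps,\delta)$-DP.

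Let $X$ be $\gamma$-easy. By Fact~\ref{fact:conc}(4) and \eqref{eq:easy}, with probability at least $0.99$ every part has $\sigma_k(X_j)\ge\sigma_k(X_j\Pi)\ge1$. Then
\[
\norm{\Pi_j-\Pi}=\norm{\Pi_j(I-\Pi)}\le\norm{X_j(I-\Pi)}\le\gamma\sqrt n .
\]
So with probability at least $0.99$ over the shift, every $\Pi_j$ is rounded to the same matrix as $\Pi$. With probability at least $0.99$ the histogram returns this matrix. In that case $\norm{\tPi-\Pi}_F\le2dw$, and $\norm{X(I-\tPi)}_F^2=O(d^6n^2\gamma^2)\le\gamma n\le\alpha n$. Together with Lemmas~\ref{lem:privacy} and~\ref{lem:utility}, this proves Theorem~\ref{thm:upper}.\qed

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Let $\Mc$ be the mechanism in its statement, and let $m=\lfloor n/k\rfloor\ge1$. We may assume that $\Mc$ always outputs a rank-$k$ projection and that $\delta=c\eps/(n\ln(nd/\eps))$. For small $c$, this gives $n\delta\ln(1/\delta)\le\eps$. We begin with the first term of the bound.

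\begin{claim}\label{clm:group}
For every constant $C_1$, if $c$ is small enough then $\eps m\ge C_1$.
\end{claim}
\begin{proof}
Take uniformly random orthonormal vectors $o_1,\dots,o_k$, and repeat each $m$ or $m+1$ times to get $n$ rows. This dataset is $0$-easy, so $\E\norm{\tPi o_l}^2\ge0.05$ for some $l$. If the copies of $o_l$ are replaced by a fixed vector, the expectation is at most $k/(d-k)$. Group privacy gives $0.05\le e^{\eps(m+1)}(\frac k{d-k}+(m+1)\delta)\le e^{2\eps m}\cdot O(c)$.
\end{proof}

This proves the theorem when $\gamma^2d<1$, so assume from now on that $\gamma^2d\ge1$.

\subsection{Comparing Two Blocks}\label{sec:blocks}

Fix positive integers $j_0,\dots,j_P$ with sum $d$, and variances $s_{i,b}>0$. Let $O=[O_0,\dots,O_P]$ be a Haar-random orthogonal matrix, where $O_b$ has $j_b$ columns. Given $O$, draw $g_1,\dots,g_n$ independently, where $g_i$ has distribution $\cN(0,\sum_bs_{i,b}O_bO_b^T)$ conditioned on $\norm{g_i}\ge1/2$. The probability of this condition does not depend on $O$, and we assume that it is at least $1/6$. Let $X$ have rows $g_i/\norm{g_i}$, let $\tPi=\Mc(X)$, and define the \emph{overlaps}
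\[
f_b=\frac1{j_b}\,\E\tr(O_b^T\tPi O_b).
\]

The following lemma is a fingerprinting argument \cite{BUV14,DSSUV15} in its score-function form \cite{KMS22,CWZ23}, carried out on the orthogonal group. The cutoff in its proof lets us avoid assuming that $\delta$ is polynomially small in $d$.

\begin{lemma}\label{lem:compare}
Let $a\ne b$, let $J=\{i:s_{i,a}\ne s_{i,b}\}$, and let $r_i=\sqrt{s_{i,a}/s_{i,b}}$. If $r_i\ge0.01$ for all $i$, then
\[
|f_a-f_b|=O\Big(\frac\eps{\sqrt{j_a}\,j_b}\sum_{i\in J}r_i+|J|\delta\Big).
\]
\end{lemma}
\begin{proof}
Let $W=O_a^T\tPi O_b$, $W_a=O_a^T\tPi O_a$ and $W_b=O_b^T\tPi O_b$. These have spectral norm at most $1$, and $\norm W_F^2\le j_a$. For $i\in J$, define
\[
u_i=O_a^Tg_i/\sqrt{s_{i,a}},\qquad v_i=O_b^Tg_i/\sqrt{s_{i,b}},\qquad Z_i=u_i^TWv_i .
\]
Given $O$, the density of $(u_i,v_i)$ is at most $6$ times the standard Gaussian density, and it is invariant under $u_i\mapsto-u_i$.

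\emph{What privacy implies.} Define $Z_i'$ like $Z_i$, with the same $u_i,v_i$, but with $W$ computed from a run of $\Mc$ in which row $i$ is drawn afresh. The distributions of $Z_i$ and $Z_i'$ are $(\eps,\delta)$-close. Given $O$, the new $W$ is independent of $(u_i,v_i)$. So $Z_i'$ is symmetric, $\E|Z_i'|\le\sqrt{6j_a}$, and
\[
\E\exp\Big(\frac{Z_i'}{2\sqrt{j_a}}\Big)\le6\,\E\prod_l\Big(1-\frac{\sigma_l(W)^2}{4j_a}\Big)^{-1/2}\le7 .
\]
For $\zeta=2\sqrt{j_a}\ln(40/\delta)$ we get $\Pr[|Z_i'|>\zeta]\le0.35\delta$, and hence $\Pr[|Z_i|>\zeta]\le2\delta$. Let $\bar Z_i$ be $Z_i$ clipped to $[-2\zeta,2\zeta]$. Applying closeness to its positive and negative parts gives $|\E\bar Z_i|=O(\eps\sqrt{j_a}+\zeta\delta)$.

Fix a smooth $\psi_0\colon\R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and has $|\psi_0'|\le2$. Let $\psi=\prod_{i\in J}\psi_0(Z_i/\zeta)$. Outside an event of probability $2|J|\delta$, we have $\psi=1$ and $\psi Z_i=\bar Z_i$ for all $i\in J$. Also, $|\psi Z_i|\le2\zeta$ always. Therefore
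\begin{equation}\label{eq:score}
|\E[\psi Z_i]|=O(\eps\sqrt{j_a}+n\zeta\delta)=O(\eps\sqrt{j_a}).
\end{equation}

\emph{Integration by parts.} Let $o$ be column $l$ of $O_a$ and let $o'$ be column $l'$ of $O_b$. Let $\partial_{ll'}$ be the derivative along the rotation of these two columns, so that $\partial_{ll'}o=o'$ and $\partial_{ll'}o'=-o$, with $g=(g_1,\dots,g_n)$ and $\tPi$ held fixed. If $\pi_O$ is the density of $g$ given $O$, then
\[
\partial_{ll'}W_{ll'}=(W_b)_{l'l'}-(W_a)_{ll},\qquad\partial_{ll'}\ln\pi_O(g)=\sum_{i\in J}(r_i-1/r_i)(u_i)_l(v_i)_{l'} .
\]
By invariance of the Haar measure, $\int\partial_{ll'}(\psi W_{ll'}\pi_O(g))\,dO=0$ for every $g$ and $\tPi$. The distribution of $\tPi$ given $g$ does not depend on $O$. So we may integrate over $g$ and $\tPi$ and sum over $l,l'$, to obtain
\begin{equation}\label{eq:ibp}
\E\big[\psi\,(j_b\tr W_a-j_a\tr W_b)\big]=\sum_{i\in J}(r_i-1/r_i)\,\E[\psi Z_i]+\E[\cD\psi],
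\end{equation}
where $\cD=\sum_{l,l'}W_{ll'}\partial_{ll'}$.

\emph{The cutoff term.} We have $\cD O_a=O_bW^T$ and $\cD O_b=-O_aW$. Thus $\cD u_i=Wv_i/r_i$, $\cD v_i=-r_iW^Tu_i$ and $\cD W=WW_b-W_aW$. It follows that $|\cD Z_i|\le2r_i\norm{u_i}^2+2\norm{v_i}^2/r_i$. The coordinates of $u_i$ and $v_i$ are sub-Gaussian, so the square of each has integral $O(\delta\ln(1/\delta))$ over any event of probability at most $2\delta$. Hence
\[
\E|\cD\psi|\le\frac2\zeta\sum_{i\in J}\E\big[\mathbf1\{|Z_i|>\zeta\}\,|\cD Z_i|\big]=O\Big(\delta\sum_{i\in J}(r_i\sqrt{j_a}+j_b)\Big).
\]
The left side of \eqref{eq:ibp} is within $2|J|\delta j_aj_b$ of $j_aj_b(f_a-f_b)$. Now use \eqref{eq:score}, $|r_i-1/r_i|=O(r_i)$ and $\delta\le\eps$, and divide by $j_aj_b$.
\end{proof}

\subsection{The Hard Instances}

Let $h=\lceil\ln d\rceil$, and let $j\in\{1,\dots,k\}$ be a parameter with $j\ge h$ or $j=k$. Set $j_b=j\cdot2^{\lfloor(b-1)/h\rfloor}$ for $b=1,\dots,P$, where $P$ is maximal subject to $\sum_{b=1}^Pj_b\le k$. Then enlarge $j_P$, by a factor of at most $3$, so that the sum is exactly $k$. Let $j_0=d-k$. If $j=k$, then $P=1$. In general,
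\begin{equation}\label{eq:dims}
P=O(h^2),\qquad\sum_{b\ge1}j_b^{-1/2}=O(h/\sqrt j),\qquad j_b\le6j_p\text{ for }b,p\ge1\text{ with }|b-p|\le h .
\end{equation}
Split the rows into groups $1,\dots,P$, where group $p$ has $n_p\in[mj_p,(m+1)j_p]$ rows. Let $\omega=10^{-4}$ and $\phi=10^{-5}\gamma^2/(Pd)$, and note that $\omega^h\le d^{-9}\le\phi$. The rows of group $p$ have the variances
\[
s^{(p)}_0=\frac\phi{j_p},\qquad s^{(p)}_b=\frac{\max\{\omega^{|p-b|},\phi\}}{j_p}\quad(1\le b\le P).
\]
By the Paley--Zygmund inequality, $\Pr[\chi^2_{j_p}\ge j_p/4]\ge3/16$. So the conditioning in Section~\ref{sec:blocks} has probability at least $1/6$, as required.

\begin{claim}\label{clm:easy}
With probability at least $0.9$, the dataset $X$ is $\gamma$-easy, $\norm X\le2\sqrt m$, and $\norm{XO_0}_F^2\le0.01\gamma^2m$.
\end{claim}
\begin{proof}
Let $X_{pb}$ consist of the rows of $XO_b$ that belong to group $p$. These rows are i.i.d.\ and rotation invariant. Because $\norm{g_i}\ge1/2$, they have sub-Gaussian norm $O((s_b^{(p)})^{1/2})$ and variance at most $24s_b^{(p)}$ per coordinate. By \eqref{eq:dims},
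\[
\sum_{b\ne p}24j_bs_b^{(p)}\le24\Big(\frac{12\omega}{1-\omega}+d\phi\Big)\le0.1 .
\]
The rows of $X$ have unit norm, so the variance per coordinate in $X_{pp}$ lies in $[0.9/j_p,1/j_p]$.

Call $X_{pb}$ a \emph{floor block} if $s_b^{(p)}=\phi/j_p$. Apply Fact~\ref{fact:conc}(3), after rescaling, to each of the other blocks. Each application fails with probability $2e^{-\Omega(mj)}$. There are $O(h^3)$ of them, and only one if $j=k$. By Claim~\ref{clm:group}, with probability at least $0.95$ they all succeed. Then
\[
0.8mI\preceq X_{pp}^TX_{pp}\preceq2.2mI,\qquad\norm{X_{pb}}^2\le50m\,\omega^{|p-b|}\ \text{ for every non-floor block}.
\]
Blocks with the same value of $b-p$ occupy disjoint rows and columns. So the off-diagonal non-floor blocks together form a matrix of spectral norm at most $2\sqrt{50m}\sum_{t\ge1}\omega^{t/2}\le0.15\sqrt m$.

The floor blocks include all of $XO_0$. Their total squared Frobenius norm has expectation at most $48mPd\phi$, so it is at most $0.01\gamma^2m$ with probability at least $0.95$. When both events hold, Weyl's inequality gives $\sigma_k(X)\ge0.6\sqrt m$ and $\norm X\le2\sqrt m$. Finally, $\sum_{i>k}\sigma_i^2\le\norm{XO_0}_F^2\le\gamma^2\sigma_k^2$.
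\end{proof}

\begin{claim}\label{clm:overlap}
$\max_{b\ge1}f_b-f_0\ge0.004$.
\end{claim}
\begin{proof}
Let $\Pi'=I-O_0O_0^T$, which has rank $k$. With probability at least $0.09$, the event of Claim~\ref{clm:easy} holds and $\tPi$ is $\frac12$-useful. In that case $\norm{X\tPi}_F^2\ge0.49n$, so
\[
0.7\sqrt n\le\norm X\,\norm{\Pi'\tPi}_F+\norm{XO_0}_F\le2\sqrt m\,\norm{\Pi'\tPi}_F+0.1\sqrt n ,
\]
and $\norm{\Pi'\tPi}_F^2\ge0.09k$. Hence $\sum_{b\ge1}j_bf_b=\E\norm{\Pi'\tPi}_F^2\ge0.008k$. On the other hand, $f_0\le k/(d-k)\le0.004$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

First apply Lemma~\ref{lem:compare} to blocks $1$ and $0$. Only groups $p\le h$ can have different variances on these blocks. Such a group has at most $6mj$ rows, each with $r_i=(\omega^{p-1}/\phi)^{1/2}\ge1$. Since $j_0\ge d/2$,
\begin{equation}\label{eq:first}
|f_1-f_0|=O\Big(\frac{\eps m\sqrt j}{d\sqrt\phi}+n\delta\Big)=O\Big(\frac{\eps m\sqrt{jP}}{\gamma\sqrt d}+n\delta\Big).
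\end{equation}
Next apply the lemma to blocks $b$ and $b+1$, for $1\le b<P$. Only groups with $|p-b|\le h$ can have different variances on these blocks. By \eqref{eq:dims} they contain $O(hmj_b)$ rows, each with $r_i\in[0.01,100]$. Therefore
\begin{equation}\label{eq:chain}
\sum_{b=1}^{P-1}|f_b-f_{b+1}|=\sum_{b=1}^{P-1}O\Big(\frac{\eps hm}{\sqrt{j_b}}+hmj_b\delta\Big)=O\Big(\frac{\eps mh^2}{\sqrt j}+hn\delta\Big).
\end{equation}
By Claim~\ref{clm:overlap}, the left sides of \eqref{eq:first} and \eqref{eq:chain} add up to at least $0.004$. The terms with $\delta$ are $O(c)$, and so are negligible for small $c$. It remains to choose $j$.

For $j=k$ we have $P=1$, and the sum in \eqref{eq:chain} is empty. Then \eqref{eq:first} gives $\eps m=\Omega(\gamma\sqrt{d/k})$, which is the third term of the theorem.

For the second term we need $\eps m=\Omega((\gamma\sqrt d)^{1/2}/h^2)$. If $\gamma\sqrt d<h$, this follows from Claim~\ref{clm:group}. If $\gamma\sqrt d>k$, it follows from the third term. Otherwise take $j=\lceil\gamma\sqrt d\rceil$, which lies between $h$ and $k$. We get
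\[
\Omega(1)\le\eps m\Big(\frac{h\sqrt j}{\gamma\sqrt d}+\frac{h^2}{\sqrt j}\Big)=O\Big(\frac{\eps mh^2}{(\gamma\sqrt d)^{1/2}}\Big),
\]
as required. The statement about weak estimators follows by taking $\gamma=\min\{\gamma_{\max},\frac1{2\lambda}\}$.\qed

\begin{thebibliography}{CKMST11}
\small
\bibitem[AKT+23]{AKTVZ23} D.~Alabi, P.~Kothari, P.~Tankala, P.~Venkat, F.~Zhang. Privately estimating a Gaussian: Efficient, robust and optimal. STOC 2023.
\bibitem[AL22]{AL22} H.~Ashtiani, C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
\bibitem[Bha07]{Bha07} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem[Bou93]{Bou93} P.~Bougerol. Kalman filtering with random coefficients and contractions. \emph{SIAM J. Control Optim.}, 1993.
\bibitem[BGS+21]{BGSUZ21} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman, L.~Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
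\bibitem[BHH+24]{BHH24} G.~Brown, J.~Hayase, S.~Hopkins, W.~Kong, X.~Liu, S.~Oh, J.~Perdomo, A.~Smith. Insufficient statistics perturbation: Stable estimators for private least squares. arXiv:2404.15409, 2024.
\bibitem[BHS23]{BHS23} G.~Brown, S.~Hopkins, A.~Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
\bibitem[BNS16]{BNS16} M.~Bun, K.~Nissim, U.~Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
\bibitem[BS16]{BS16} M.~Bun, T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
\bibitem[CWZ23]{CWZ23} T.~T.~Cai, Y.~Wang, L.~Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
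\bibitem[CXZ24]{CXZ24} T.~T.~Cai, D.~Xia, M.~Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820, 2024.
\bibitem[CKM+11]{CKMST11} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman, S.-H.~Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
\bibitem[dN25]{dN25} T.~d'Orsi, G.~Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
\bibitem[DHK23]{KDH23} J.~Duchi, S.~Haque, R.~Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078, 2023.
\bibitem[DS26]{DS26} J.~D\"ungler, A.~Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
\bibitem[DL09]{DL09} C.~Dwork, J.~Lei. Differential privacy and robust statistics. STOC 2009.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
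\bibitem[DSS+15]{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, S.~Vadhan. Robust traceability from trace amounts. FOCS 2015.
\bibitem[DTTZ14]{DTTZ14} C.~Dwork, K.~Talwar, A.~Thakurta, L.~Zhang. Analyze Gauss: Optimal bounds for privacy-preserving principal component analysis. STOC 2014.
\bibitem[GLS+26]{GLSUZ26} R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman, L.~Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
\bibitem[HMT11]{HMT11} N.~Halko, P.-G.~Martinsson, J.~Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\bibitem[KMS22]{KMS22} G.~Kamath, A.~Mouzakis, V.~Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
\bibitem[Kat66]{Kat66} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem[LM00]{LM00} B.~Laurent, P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 2000.
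\bibitem[LNEN26]{LNEN26} D.~V.~Le, T.~D.~Nguyen, A.~Ene, H.~L.~Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.
\bibitem[LKJO22]{LKJO22} X.~Liu, W.~Kong, P.~Jain, S.~Oh. DP-PCA: Statistically optimal and differentially private PCA. NeurIPS 2022.
\bibitem[Mir17]{Mir17} I.~Mironov. R\'enyi differential privacy. CSF 2017.
\bibitem[NRS07]{NRS07} K.~Nissim, S.~Raskhodnikova, A.~Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
\bibitem[PTU24]{PTU24} N.~Peter, E.~Tsfadia, J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT 2024.
\bibitem[SS21]{SS21} V.~Singhal, T.~Steinke. Privately learning subspaces. NeurIPS 2021.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
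\bibitem[Tsf24]{Tsf24} E.~Tsfadia. On differentially private subspace estimation in a distribution-free setting. NeurIPS 2024. arXiv:2402.06465.
\bibitem[Ver12]{Ver12} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[ZYE26]{ZYE26} R.~Zare Moayedi, M.~H.~Yassaee, J.~B.~Ebrahimi. Optimal private Gaussian multi-sampling. arXiv:2611.30146, 2026.
\end{thebibliography}

\end{document}
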